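# Clustering via Margins: How Ties and Dimension Determine the Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The clustering algorithm of Komodakis, Paragios and Tziritas chooses its centers by their *margins*, which it reads off a dual solution updated by two operations, DISTRIBUTE and PROJECT. We determine the worst-case approximation ratio of this algorithm for metric distances and a common penalty. On $n$ objects the ratio is $\Theta(\log n/\log\log n)$, and this is attained already in doubling dimension 2. If no object is equidistant from two others, the dependence on $n$ disappears: in doubling dimension $D$ the ratio is $\Theta(D/\log D)$. In particular, the algorithm is a constant-factor approximation for generic data in any fixed Euclidean space. The reason is that, without ties, DISTRIBUTE keeps the dual variables of nearby objects synchronized.

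## 1 Introduction

Center-based clustering asks for a few representative objects that are close to all the others. Its linear programming relaxation is strong but large, so practical methods often replace it by cheap local updates. Such methods work well in experiments, but it is hard to say how far from the optimum they can end up.

The method of Komodakis, Paragios and Tziritas [1] is a good example. It is motivated by *stabilities*, which are defined through optimal LP solutions, yet it never solves an LP. It raises a dual solution until some object has a nonnegative margin, commits to that object as a center, and continues. At that moment the dual solution may be far from optimal. We ask how much these early commitments can cost.

The answer depends on a detail of DISTRIBUTE. In one application, the dual variable of an object cannot move beyond the next distance from that object to another. An object must therefore pass its neighbors one distance at a time, and all neighbors at the same distance are passed together. Ties thus let some objects run ahead of others next to them. The algorithm then behaves as if the data arrived online, and it pays the $\log n/\log\log n$ factor of online facility location.

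Without ties, an object can run ahead only after passing its whole neighborhood, which gives its neighbors time to advance too. We show that this limits the wasteful selections to $O(D)$ distance scales around each optimal center. We also construct instances showing that both resulting bounds are tight. The results cover the algorithm exactly as published, and also the version with a small numerical tolerance.

## 2 Approximation guarantees for margin-based clustering

Let $V$ be a set of $n\ge2$ objects with a metric $d$. Repeated objects, at distance 0, are allowed. All objects have the same penalty, which we scale to 1. The cost of a set of centers is
$$E(Q)=|Q|+\sum_{p\in V}d(p,Q),$$
and OPT is its minimum. We write $B(p,R)$ for a closed ball. The doubling dimension is at most $D$ if every ball is covered by $\kappa=2^D$ balls of half its radius. The data have **no ties** if, for each $p$, the numbers $d(p,u)$, $u\in V$, are distinct.

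The algorithm maintains a set $Q$, initially empty, and entries $h_{pq}$ for $p\notin Q$, $q\in V$. Initially $h_{pp}=1$ and $h_{pq}=d(p,q)$ for $q\ne p$. The entries always satisfy
$$h_{pq}\ge d(p,q)\ \text{ with equality if }q\in Q,\qquad \sum_{p\notin Q}\bigl(h_{pq}-d(p,q)\bigr)=1\ \text{ for }q\notin Q. \tag{1}$$

The **price** $h_p$ is the smallest entry of row $p$, and $\hat h_p$ is the second smallest, counted with multiplicity. The **bid** of $p$ on $q$ is $b_{pq}=\min_{u\ne q}h_{pu}\le\hat h_p$. We say that $p$ **pays** $(b_{pq}-d(p,q))_+$ for $q$. Row $p$ contributes $\max(b_{pq},d(p,q))-h_{pq}$ to the margin in [1, eq. (16)]. By (1), that margin is therefore
$$\Delta_q=\sum_{p\notin Q}\bigl(b_{pq}-d(p,q)\bigr)_+-1. \tag{2}$$

The **ball of** $p$ is $B(p,h_p)$. An object $p\notin Q$ is **settled** if $h_p=d(p,Q)$, and **active** otherwise. Let $V_q$ consist of $q$ and the active objects whose ball contains $q$, and put $s_q=-\Delta_q/|V_q|$. Given a tolerance $\varepsilon\ge0$, the algorithm repeats the following operations. The case $\varepsilon=0$ is Fig. 1 of [1].

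**The PROJECT operation:** If some margin is at least $-\varepsilon$, *select* an object $c$ of largest margin and add it to $Q$. For each $p\notin Q$, add $h_{cp}-d(c,p)$ to $h_{pp}$ and set $h_{pc}=d(p,c)$.

**The DISTRIBUTE operation:** Otherwise perform a *round*. For all $p,q\notin Q$ simultaneously, set
$$h_{pq}\leftarrow\begin{cases}b_{pq}+s_q&\text{if }p\in V_q,\\ \max(h_p,d(p,q))&\text{otherwise.}\end{cases}$$
Halt if no price has changed. In both cases the new entry satisfies
$$h_{pq}^{\rm new}\le\max\bigl(d(p,q),\,b_{pq}+s_q\bigr). \tag{3}$$

Call $u\ne p$ **fresh** for $p$ if it lay outside the ball of $p$ at the start of every round so far. The **next distance** of $p$ is the smallest $d(p,u)$ exceeding $h_p$. The following facts are used throughout. Proofs are in the Appendix.

**Lemma 1.**

(a) *(Feasibility.) We have $h_p\le1$, and $b_{pq}\le d(p,Q)$ for $q\notin Q$. For every $u$, $\sum_{p\notin Q}(h_p-d(p,u))_+\le1$. The same holds with $b_{pq}$ in place of $h_p$, for any fixed $q\neq u$.*

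(b) *(Monotonicity.) The current $h_p$ is at least the minimum of any earlier $h_p$ and the current $d(p,Q)$. An object that pays for a selected center is settled or selected from then on. If its bid was $b$, this payment and all its later payments for selected centers total at most $b$.*

(c) *(Freshness.) If $u$ is fresh for $p$, then $h_{pu}=d(p,u)$. In a round, only the fresh objects nearest to $p$ can cease to be fresh. If $p$ is active, all objects outside its ball are fresh.*

(d) *(Progress.) Let $p$ be active. If $s_u\ge s$ throughout its ball, a round raises its price by at least $s$, or at least to its next distance. If one fixed $u$ is exempted from this hypothesis, the same conclusion holds over two rounds during which $p$ stays active.*

(e) *(Halting.) A round changes no price exactly when no object is active. At termination, $E(Q)\le|Q|+\mathrm{OPT}$. If $\varepsilon>0$, there are at most $n/\varepsilon+n+1$ rounds.*

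By (e), it suffices to bound the number of centers.

**Theorem 2.** *Let $L=\log_2n$. If the data have no ties and doubling dimension at most $D$, one may instead take $L=D$. Suppose $L\ge2$ and $0\le\varepsilon\le1/(40L)$. Then at every moment $|Q|=O(L/\log L)\cdot\mathrm{OPT}$, and at termination*
$$E(Q)=O(L/\log L)\cdot\mathrm{OPT}.$$
*The implied constants are absolute.*

Points drawn from a density on $\mathbb R^k$ have no ties almost surely, and their doubling dimension is $O(k)$. For such data the guarantee does not depend on $n$.

### 2.1 Local selections

Fix an optimal set $O$ and put $M=40L^{1/3}$, so that $\varepsilon\le1/M$. Consider the selection of some $q\notin O$, and let $o$ be a nearest object of $O$ to $q$. A payer $p$ with bid $b$ is **local** if $d(p,o)<2b/M$. The selection is **local to** $o$ if the local payers pay at least $1-2/M$ in total.

**Lemma 3.** *At most $O(M^2)\cdot\mathrm{OPT}$ selections are not local.*

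A local selection brings the centers much closer to $o$. This can continue only down to the natural cluster radius
$$r(o)=\min\{r>0:\ r\,|B(o,r)|\ge1\}\in[1/n,1].$$

**Lemma 4.** *Let the selection of $q$ be local to $o$, and let $\rho=d(o,Q)$ just before it. Then $d(o,q)\le\min(1,8\rho/M)$ and $\rho\ge r(o)/2$.*

### 2.2 Data without ties

Lemma 4 leaves about $\log n$ scales at which local selections may occur. The central step is that, without ties, all but $O(D)$ of them are excluded.

**Lemma 5.** *Suppose that there are no ties, and put $K=2^{21}\kappa^8$. In the situation of Lemma 4, either $\rho>1/K$ or $d(o,q)<2Kr(o)$.*

Intuitively, a local selection at an intermediate scale needs a few objects near $o$ with very high bids. While all margins around $o$ are far from zero, nobody can get that far ahead. Once one of them comes within $1/2$ of zero, the ordinary objects around $o$ have made substantial bids. We show that their prices reach these bids before the others can get far ahead, which leaves too little room in (1) for the high bids.

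*Proof of Theorem 2.* Fix $o\in O$. Each selection local to $o$ divides $\rho$ by at least $M/8\ge5$. After the first, all have $\rho\in[1/(2n),1]$. So there are $O(1+\log n/\log M)$ of them.

Without ties, Lemma 5 splits them into two classes. Apart from the first of each class, they have $\rho\in(1/K,1]$ or $\rho\in[r(o)/2,2Kr(o))$. So there are $O(1+D/\log M)$ of them.

Summing over $O$ and using Lemma 3 gives $|Q|=O(M^2+L/\log M)\cdot\mathrm{OPT}=O(L/\log L)\cdot\mathrm{OPT}$. Lemma 1(e) completes the proof. ∎

## 3 Related work

The objective $E$ is a metric facility location problem. Its approximation threshold $1.463\ldots$ has recently been reached (see [2]), and it has approximation schemes in doubling metrics [3]. Our subject is the performance of the particular updates of [1], for which we know of no published approximation guarantee.

Affinity propagation [4] minimizes the same objective by different messages. The closest guarantee we know for a related method is that of Lazic, Frey and Aarabi [5], who construct a 3-approximation from a fixed point of MPLP. Here centers are committed during the ascent and no rounding follows. Raising dual variables one distance at a time goes back to the dual ascent of Erlenkotter [6]. The primal-dual and greedy algorithms of [7, 8] obtain constant factors by raising the active variables at a common speed, which DISTRIBUTE does not do.

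Technically, we are closest to Fotakis's work on online facility location [9, 10]. Lemmas 3 and 4 adapt his plan of separating near from far demands, counting phases, and amortizing over nearby optimal centers. The geometrically growing groups in Section 4 also come from his lower bound. The radius $r(o)$ is that of Mettu and Plaxton [11], in the counting form of [12]. The new ingredients are Lemma 5 and the mechanisms that make an offline algorithm process the groups in a bad order.

## 4 Worst-case instances

We now show that both parts of Theorem 2 are tight.

**Theorem 6.** *Let $\varepsilon=0$.*

1. *There are arbitrarily large instances of doubling dimension at most 2 on which the algorithm halts with $E(Q)=\Omega(\log n/\log\log n)\cdot\mathrm{OPT}$.*
2. *For every large $D$, there is an instance with no ties and doubling dimension at most $D$ on which it halts with $E(Q)=\Omega(D/\log D)\cdot\mathrm{OPT}$.*

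These runs are finite, so they are unchanged for all sufficiently small $\varepsilon>0$. The online bound of [1] does not detect the loss. At termination the dual value $|Q|+\sum_{p\notin Q}h_p$ equals $E(Q)$, but it bounds only the solutions that contain $Q$.

Both constructions use a large power of two $k$ and, for $1\le i\le k$, the parameters
$$n_i=k^{k+4i},\qquad T_i=4^{i-k}n_k/2,\qquad \delta=\frac1{4k^2},\qquad \theta=2\sigma=\frac1{k^3n_k},$$
$$w_i=\frac{(1-\sigma)(k+1-i)}{3k^2},\qquad a_i=\frac{w_i}{n_i}.$$
Put $w_{k+1}=0$. For large $k$,
$$w_i\le\frac1{3k},\qquad w_i-w_{i+1}\ge\delta,\qquad a_{i-1}\ge\frac2{n_i},\qquad \frac{n_k}{\delta n_1}\le\frac{T_1}{100}. \tag{4}$$
Finally, $\eta>0$ is sufficiently small, and $o(1)$ refers to $\eta\to0$ with $k$ fixed.

**The instance with ties:** Take groups $G_1,\dots,G_k$, where $G_i$ consists of $n_i$ coincident objects, and a set $Z=\{z_1,\dots,z_{4n_k}\}$. Set
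$$d(z_s,z_t)=\eta|s-t|,\qquad d(G_i,G_j)=a_i\ \ (i<j),\qquad d(G_i,z_t)=a_i+\eta\min(t,T_i).$$
One center in $Z$ serves everything cheaply. However, $G_i$ needs about $T_i$ rounds to pass $Z$. The groups therefore advance one after another, and each buys its own center.

**The instance without ties:** A *block* has levels $1,\dots,k$, where level $i$ consists of a *hub* $c_i$ and $n_i$ *members*. It also has two *gates*, at level $k+1$.

Some pairs in a block are *late*. For $i<k$, each member of level $i$ is late with $T_i$ fixed members of level $k$. The members of level $k$ are split into two halves, and pairs across the halves are late. Thus a member of level $i$ has exactly $T_i$ late partners of level at least $i$.

Two objects whose smaller level is $i\le k$ have base distance $3a_i$, with two exceptions. Late pairs have base distance $3a_i+\theta$, and a hub has base distance $2a_i$ from its own members. The two gates have base distance 0. A block has $\nu\le2n_k$ objects.

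Now take $m=k^2n_k/n_1$ blocks, $N=k^2n_k-2$ *sponsors*, and one more object $z$. Put
$$x=3a_k,\qquad A=4/n_1,\qquad \xi=A/(N-1).$$
Then $(N+2)x=1-\sigma$ and $\xi<x$. The remaining base distances are as follows.

| Pair | Base distance |
|---|---|
| sponsor and gate | $A$ |
| sponsor and $z$ | $A+\xi$ |
| sponsor and any other block object | $A+x$ |
| $z$ and a block object | $3A/2$ |
| two sponsors, or objects of different blocks | $2A$ |

Number the objects by distinct positive integers $\pi(u)$. To the base distance of distinct $u,v$, add $\eta(\pi(u)+\pi(v))$. This removes all ties.

The sponsors almost pay for the gates, which holds every member just short of its late partners. After $N$ rounds, $z$ is selected and releases the sponsors. From then on, the late partners play the role that $Z$ played above.

## 5 Conclusions

Margin-based clustering has a constant approximation ratio on data that have bounded dimension and no ties, and neither assumption can be dropped. We have treated metric distances and a common penalty. Squared distances and unequal penalties remain open, as does a Euclidean version of the lower bound in $D$. We have also not shown that the algorithm always halts when $\varepsilon=0$. The bound on $|Q|$ holds regardless, and any positive tolerance guarantees termination.

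## Appendix: Proofs

### Proof of Lemma 1

(a) Use (1), together with $h_p\le h_{pu}$ and, for $u\ne q$, $b_{pq}\le h_{pu}$.

(b) A round makes no entry of row $p$ smaller than $h_p$. PROJECT lowers only the entry of the new center $c$, to $d(p,c)$. This gives the first claim, and shows that settled objects stay settled until selected. If $p$ pays for $c$, all its other entries exceed $d(p,c)$, so it becomes settled. Its later bids are at most $d(p,c)$, so its payments telescope.

(c) A round sets $h_{pu}=d(p,u)$ whenever $u$ is outside the ball of $p$. Hence $h_p$ is at most the distance to every fresh object. The price of an active object has never decreased, by (b).

(d) Let $y$ be the smaller of $h_p+s$ and the next distance. After one round, every entry except the exempted one is at least $y$. If the price is still below $y$, the ball is unchanged and the bid on the exempted object is at least $y$. After the second round, all entries are then at least $y$.

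(e) A round raises every active price and changes no settled price. At termination, $\sum_pd(p,Q)=\sum_{p\notin Q}h_p$. Applying (a) at each optimal center bounds this by OPT. Finally, $s_u\ge\varepsilon/n$ in every round, so (d) and $h_p\le1$ bound the number of rounds. ∎

### Proof of Lemma 3

At most $|O|$ selections lie in $O$. In every other non-local selection, non-local payers pay at least $1/M$. It therefore suffices to bound all non-local payments for centers outside $O$ by $O(M)\cdot\mathrm{OPT}$.

Consider first payments whose bid $b$ satisfies $d(p,O)\ge b/M$. By Lemma 1(b), those of $p$ total at most $M\,d(p,O)$.

For any other non-local payment, some $o'\in O$ has $d(p,o')<b/M$, while $d(p,o)\ge2b/M$. Since $o$ is nearest to $q$,
$$b/M<d(o,o')\le2d(q,o')\le3b.$$
Choose nested sets $O_{j+1}\subseteq O_j\subseteq O$, $j\in\mathbb Z$, with $O_j$ maximal subject to having pairwise distances greater than $2^j$. Choose $j$ such that $R=2M2^j$ satisfies $R\le b<2R$. The points $u,u'\in O_j$ nearest to $o',o$ are distinct, and $d(u,u')\le13M2^j$. Assign the payment to $(j,u)$, and note that $d(p,u)\le R/8$.

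*Each pair receives at most 4.* Consider the last selection with a payment assigned to $(j,u)$. Just before it, some object of $B(u,R/8)$ is at distance at least $R$ from $Q$. So all objects of that ball are at distance at least $3R/4$ from $Q$. The earlier payers assigned to $(j,u)$ are settled, so they bid at least $3R/4$, as do the current ones. Feasibility at $u\ne q$ shows that there are at most $8/(5R)$ such payers. Each contributes less than $2R$ in total, by Lemma 1(b).

*There are $O(|O|\log M)$ pairs.* Let $X_j$ be the set of $u\in O_j$ having another point of $O_j$ within $13M2^j$, and put $g=\lceil\log_2(26M)\rceil$. For $u\in X_j\cap O_{j+g}$, that other point lies outside $O_{j+g}$, and different $u$ give different points. Hence $|X_j|\le2|O_j\setminus O_{j+g}|$, and so $\sum_j|X_j|\le2g|O|$. ∎

### Proof of Lemma 4

Let $H$ be the set of local payers, and write $b_p=b_{pq}$. Feasibility at $o$ gives $(1-2/M)\sum_Hb_p\le1$. Therefore
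$$\sum_H\bigl(b_p-d(p,q)\bigr)\ge1-2/M\ge(1-4/M)\sum_Hb_p.$$
So some $p\in H$ has $d(p,q)\le4b_p/M$, and then $d(o,q)\le6b_p/M$.

Every $p\in H$ has $b_p\le2$ and $\rho\ge b_p-d(p,o)\ge3b_p/4$. This proves the first claim. It also gives $H\subseteq B(o,\rho)$ and $0.9\le\sum_Hb_p\le\frac43\rho|B(o,\rho)|$, whence $r(o)\le2\rho$. ∎

### Proof of Lemma 5

Put $r_0=r(o)$. Suppose that $\rho\le1/K$ and $d(o,q)\ge2Kr_0$. "Now" means just before $q$ is selected, and we consider no later moment.

The local payers $p\in H$ satisfy $d(p,o)\le b_p/20$ and $\sum_Hb_p\ge0.9$. Since $b_p>d(p,q)$, they also satisfy $b_p\ge Kr_0$. As $0.95\,b_p\le\rho$, feasibility at $o$ gives
$$\rho\ge0.95Kr_0,\qquad \frac1{2\rho}<|H|\le\frac2{Kr_0}. \tag{5}$$
The set $U=B(o,Kr_0/100)$ thus contains neither $q$ nor any center. Moreover, $d(p,v)\le b_p/10$ for $p\in H$ and $v\in U$.

**Step 1: Two packing facts.** At any moment, for $u\notin Q$ and $R>0$,
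$$\bigl|\{p\notin Q:\ R\le d(p,u)\le b_{pu}\}\bigr|\le4\kappa^3/R. \tag{6}$$
To see this, cover the shell $R'\le d(p,u)<2R'$ by $\kappa^3$ balls of radius $R'/4$. In each ball, feasibility at one of the counted objects allows at most $2/R'$ of them. Now sum over $R'=R,2R,4R,\dots$

Next, there are an object $y$ and a radius $r\le r_0$ with
$$d(o,y)\le17r_0,\qquad|B(y,r)|\ge1/r,\qquad|B(y,8r)|\le2\kappa^4/r.$$
Start from $(o,r_0)$. If the last inequality fails, some ball of radius $r/2$, centered within $8.5r$ of $y$, has more than $2/r$ objects. Move to it and repeat. The process stops because the radius remains at least $1/n$.

Let $W=B(y,4r)$ and $w=|W|$. By (5), $w\ge1/r\ge K$. By (6), every $u\in W$ always has
$$|V_u|\le|B(u,r)|+4\kappa^3/r\le4\kappa^4/r.$$

**Step 2: Nobody gets far ahead while the margins are low.** Let $\tau$ be the first round at whose start some $u\in W$ has $\Delta_u>-1/2$. Call the earlier rounds *calm*. If there is no such round, all rounds are calm. Put $\Lambda=2^7\kappa^4$. We claim that, until round $\tau$ is performed,
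$$\hat h_p\le d(p,y)+(\Lambda-4)r\qquad\text{for all }p\notin Q. \tag{7}$$

Call an object of $B(y,r)$ *slow* if its price is now at most $3r$. Feasibility at $y$ shows that at least $1/(2r)$ objects are slow. They have always been active, with balls inside $W$.

In a calm round, $s_u\ge r/(8\kappa^4)$ on $W$. So a slow object either gains that much or adds an object to its ball. The former happens at most $\ell=24\kappa^4$ times. After $t$ calm rounds its ball thus has at least $t-\ell+1$ objects. In particular, there are at most $w+\ell-1$ calm rounds.

Since there are no ties, each $p$ loses at most one fresh object per round. As long as at most $w-3$ rounds have been performed, $p$ has two fresh objects in $W$, so $\hat h_p\le d(p,y)+4r$.

At the start of each later calm round, every slow ball misses at most $\ell+2$ objects of $W$. Since $w\ge2\ell+7$, three objects $u\in W$ each lie in at least half of the slow balls. They have $s_u\le1/|V_u|\le4r$. Two of them differ from $p$, so PROJECT does not change their entries in row $p$. By (3), the round increases our bound on $\hat h_p$ by at most $4r$. There are at most $\ell+2$ such rounds, and (7) follows.

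For $p\in H$, the right side of (7) is at most $b_p/10$. Hence round $\tau$ exists. At its start, some $u\in W$ receives payments totaling more than $1/2$, each at most $\Lambda r$ by (7).

Put $R=32\kappa^3\Lambda r$. By (6), payers at distance at least $R$ from $u$ contribute at most $1/8$. By (5), so do the payers in $H$. The remaining payers form a set $J$, disjoint from $H$, whose bids $\beta_j$ at that moment satisfy
$$\beta_j\le2R,\qquad\sum_{j\in J}\bigl(\beta_j-d(j,u)\bigr)>\tfrac14. \tag{8}$$
Since $17r_0+4r+3R\le Kr_0/100$, all objects within $2R$ of $J$ lie in $U$.

**Step 3: PROJECT rarely interferes.** Call a round *disturbed* if a selection between it and the next round increases $h_{vv}$ for some $v\in U$. Choose one responsible center $c$ for each disturbed round. At the start of that round, $v$ was in the ball of $c$. So, with $h_c$ and $Q$ taken at that moment,
$$d(c,o)/2\le d(c,v)\le h_c\le\min\bigl(1,d(c,Q)\bigr).$$
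Thus $\rho\le d(c,o)\le2$, and $c$ is at distance at least $d(c,o)/2$ from all previously chosen centers. Each shell $R'\le d(c,o)<2R'$ therefore contains at most $\kappa^4$ chosen centers. Since $\rho\le1/K$, the number of disturbed rounds is at most
$$\kappa^4\log_2(4/\rho)\le3\kappa^4/\sqrt\rho<1/(2\rho)<|H|.$$

**Step 4: The bids in (8) have become prices.** We claim that $h_j\ge\beta_j$ now, for all $j\in J$. Suppose this fails for $j$. Then $j$ has always been active, with price below $\beta_j$.

At the start of round $\tau$, its ball contains every $v$ with $d(j,v)<\beta_j$. It contains $u$, since otherwise $b_{ju}=h_j<d(j,u)$ and $j$ would not pay. Any other $v$ outside the ball is fresh, so $\beta_j\le h_{jv}=d(j,v)$.

Consequently, an entry $h_{jv}<\beta_j$ produced in a round $t\ge\tau$ equals $s_v^t+h_{jv'}$ for some $v'\ne v$. Here $s_v^t$ and $h_{jv'}$ are taken at the start of round $t$. The objects $v,v'$ lie in $U$, so PROJECT does not lower their entries. Let $t^*$ be the latest round. Tracing back from the smallest current entry of row $j$ gives $v_\tau,\dots,v_{t^*}\in U$ with
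$$v_t\ne v_{t+1},\qquad\sum_{t=\tau}^{t^*}s_{v_t}^t<\beta_j\le2R.$$

By Step 3, some $p\in H$ differs from $v_t$ for every disturbed $t$. So $h_{pv_t}$ does not change between round $t$ and the next round. At the start of round $\tau$, (7) gives $b_{pv_\tau}\le b_p/10$. Also, $b_{pv_{t+1}}\le h_{pv_t}$. Applying (3) along the sequence gives, at present,
$$b_p\le h_{pv_{t^*}}\le b_p/10+2R<b_p.$$
This contradiction proves the claim.

Finally, apply feasibility at $u\ne q$ to the current bids on $q$:
$$1\ge\sum_{j\in J}\bigl(h_j-d(j,u)\bigr)+\sum_{p\in H}\bigl(b_p-d(p,u)\bigr)>0.25+0.9\cdot0.9>1.$$
This is a contradiction. ∎

### Proof of Theorem 6, part 1

The triangle inequality is immediate for small $\eta$. A ball inside $Z$ is covered by three balls of half its radius. Any ball meeting two of the sets $G_1,\dots,G_k,Z$ is covered by two: one for its lowest group and one for the rest. So the doubling dimension is at most 2. Also $n\le6n_k$, and a center in $Z$ gives $\mathrm{OPT}\le2$.

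We show by induction that the $i$-th selection lies in $G_i$ and occurs within $3T_i$ rounds of the start. Consider the period after the first $i-1$ selections and within this limit.

Earlier groups bid 0, and nobody pays for them. By Lemma 1(c), objects of $G_j$ with $j>i$ bid at most $a_j+o(1)$. Objects of $Z$ bid $o(1)$, since each has at least $4T_k$ distinct positive distances within $Z$. By symmetry and feasibility, objects of $G_i$ bid at most $1/n_i$ outside $G_i$. So every $v$ in a later group or in $Z$ has
$$\Delta_v\le(1-w_i)+w_{i+1}-1+o(1)\le-\delta/2.$$

The objects of $G_i$ have a common price $h\le1/n_i$ and are active, by (4). In each of their rows, the off-diagonal entries on $G_i$ are equal and the diagonal entry is no smaller. Hence they all bid $h$ on each $v\in G_i$. Nobody else pays for $v$ or belongs to $V_v$. So $\Delta_v=n_ih-1$, and a round sets these entries to $1/n_i$.

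Each round therefore raises $h$ to $1/n_i$, or to the next distance, or by $\delta/(2n)$. There are at most $T_i+1$ distances to pass. By (4), $h$ reaches $1/n_i$ within $2T_i$ rounds, and an object of $G_i$ is selected. Since $3T_{i-1}+2T_i\le3T_i$, the induction is complete.

After the $k$-th selection, the bids total at most $4w_k+o(1)<1/2$. All margins stay below $-1/2$, so the algorithm halts as in Lemma 1(e). Thus $E(Q)\ge k$, while $\log n=O(k\log k)$. ∎

### Proof of Theorem 6, part 2

**The metric.** Consider a triangle in one block, with lowest level $i$. If two vertices have level $i$, all sides lie in $[2a_i,4a_i]$. Otherwise the two long sides differ by at most $\theta$. The short side is then at least $\theta$, unless it joins the gates, in which case the long sides are equal.

Base distances not within a block lie in $[A,2A]$, and blocks have diameter at most $A$. Two objects of one block are equidistant from any outside object, except that a sponsor is closer by $x$ to a gate than to a non-gate. A gate and a non-gate are at least $x$ apart. So the triangle inequality holds, and the perturbation preserves it.

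Selecting $z$ and one gate per block gives $\mathrm{OPT}\le8m$, since $NA\le4m$. We have $n\le n_k^2$, so the doubling dimension is at most $\log_2n\le10k\log_2k$. It remains to show that the algorithm selects all $mk$ hubs and halts.

**Stage 1: $z$ is selected first, after round $N$.** We follow the run for at most $N$ rounds, as long as nothing is selected. Let the *radius* of a block object be $3a_i$ at level $i\le k$, and $x$ for a gate.

By freshness, sponsors bid at most $A+x+o(1)$, and $z$ bids at most $3A/2+o(1)$. Before round $N$, moreover, $b_{zz}\le A+\xi+o(1)$. So before that round,
$$\Delta_z\le N(x-\xi)+A+\xi-1+o(1)=-\sigma-2x+o(1).$$

We shall maintain the following invariant.

> $(*)$ Every block object bids at most its radius plus $\sigma+o(1)$.

Under $(*)$, a block object other than a gate receives at most $w_1+2A+\nu\sigma+o(1)$. Its margin is thus at most $-1/2$, and so is that of every sponsor. Also, $|V_u|\le2N$ for all $u$, and $V_u\subseteq\{u,z\}$ when $u$ is a sponsor.

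*The first $3m$ rounds.* Every block object has at least $n_k/2>3m+2$ others within its radius plus $o(1)$. By freshness it bids at most that much. So $(*)$ holds, and gates have margin at most $(N+2)x-1+o(1)=-\sigma+o(1)$.

During the first $m$ rounds, sponsors bid at most $A+o(1)$, and all margins are at most $-1/2$. Hence $s_u\ge1/(4N)$ for all $u$. Since $4Na_1+1\le m$ and $4Nx+1\le m$, the prices of all members and gates reach their radii in this period.

The sponsors' rows agree up to additive constants $o(1)$. The only exceptions are their entries on sponsors, which are never among the two smallest. Suppose their price is $A+y$ with $y<x$. Let $u$ be a gate or $z$, lying in their balls, on which they bid $A+y'\ge A+y$. Then
$$-\Delta_u\ge N(x-y')+\sigma-o(1),$$
so their new entry on $u$ is at least $A+(x+y)/2+\sigma/(3N)$. Each round thus adds a gate or $z$ to their balls, or brings their price to at least $A+x$, or replaces $x-y$ by at most $(x-y)/2-\sigma/(3N)$. Their price reaches $A+x$ within $2m+2+\log_2(3/\sigma)\le3m$ rounds.

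*The remaining rounds.* Let $g,g'$ be the gates of a block. The sponsors and these two gates now account for at least $(N+2)x-o(1)=1-\sigma-o(1)$ of the column sum (1), for both $g$ and $g'$. This proves $(*)$ from here on.

Suppose both gates have margin at most $-\gamma$ before a round, where $\gamma>0$ is independent of $\eta$. After the round, write
$$\Delta_g=\sum_p\Bigl[\bigl(b_{pg}-d(p,g)\bigr)_+-\bigl(h_{pg'}-d(p,g')\bigr)\Bigr].$$
Every term is at most $o(1)$. A sponsor has $h_{pg'}\ge A+x+\gamma/(2N)$ but $b_{pg}\le A+x+o(1)$. Hence $\Delta_g\le-\gamma/3$, and likewise for $g'$.

So in rounds $1,\dots,N$ all margins are bounded away from zero, independently of $\eta$. By Lemma 1(d), any gap of size $o(1)$ to the next distance is crossed in one round. Since $m+\nu\le N$, each member and gate passes all objects within its radius plus $o(1)$. No member reaches a late partner, because $\sigma<\theta$.

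Likewise, the ball of $z$ contains all sponsors after $N-1$ rounds. Round $N$ raises its entries on them to at least $1/4$. Then $b_{zz}=3A/2+o(1)$, and
$$\Delta_z\ge A/2-\xi-2x-\sigma-o(1)>0.$$
All other margins are still negative. So $z$ is selected, and the sponsors become settled.

**Stage 2: each block selects its hubs in order.** Count rounds from this moment. All bids are now at most $3A/2+o(1)$, so nobody bids enough to pay for an object of another block. Thus $|V_v|\le\nu$ for block objects $v$. The sponsors together pay at most $N\xi+o(1)\le2A$ for any block object. Sponsors may themselves be selected. They are at distance at least $A$ from every block, so this affects none of the estimates below.

Fix a block in which exactly $c_1,\dots,c_{i-1}$ have been selected, and suppose at most $3T_i$ rounds have elapsed. Its members behave as follows.

- Members of levels below $i$ pay only for themselves.
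- Members of a level $j>i$ still have two fresh late partners, so they bid at most $3a_j+\theta+o(1)$.
- Members of level $i$ have price at least $3a_i$.

For any non-center $v\ne c_i$ of the block, write
$$\Delta_v=\sum_p\Bigl[\bigl(b_{pv}-d(p,v)\bigr)_+-\bigl(h_{pc_i}-d(p,c_i)\bigr)\Bigr].$$
A member $p\ne v$ of level $i$ contributes at most $-a_i+o(1)$, since $b_{pv}\le h_{pc_i}$ and both $d(p,v)$ and $h_{pc_i}$ are at least $3a_i$. Later members other than $v$ contribute at most $w_{i+1}+\nu\theta+o(1)$ together. The hubs, the gates, the sponsors and $v$ itself contribute at most $2(k+4)A$. Therefore
$$\Delta_v\le-w_i+a_i+w_{i+1}+\nu\theta+2(k+4)A+o(1)\le-\delta/2.$$
So the next selection in this block can only be $c_i$.

As long as $c_i$ is not selected, feasibility at $c_i$ gives a member of level $i$ whose price is below $2/n_i$. By (4) and the choice of $A$, this member has been active throughout, and its ball contains only objects of its block of level at least $i$. Among those, only its $T_i$ late partners remained to be passed after Stage 1.

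By Lemma 1(d), every two rounds it passes one of them or gains $\delta/(2\nu)$. This can last at most $2T_i+8\nu/(\delta n_i)+2\le9T_i/4$ rounds. Since $3T_{i-1}+9T_i/4=3T_i$, induction shows that $c_i$ is selected within $3T_i$ rounds.

Once all hubs are selected, no member or gate is active, so the algorithm halts. It has selected at least $mk$ centers, and hence $E(Q)\ge(k/8)\,\mathrm{OPT}$. Taking the largest power of two $k$ with $10k\log_2k\le D$ completes the proof. ∎
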